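# On convergence of self-interacting chains with a large integral Lipschitz constant

Claude

*Autonomous unpublished manuscript*

We study chains on an arbitrary measurable space whose transition kernel depends on their occupation measure, the kernels being uniformly mixing and Lipschitz in this measure. Del Moral & Miclo proved convergence, with rate exponent $\frac12\wedge(1-\Lambda)$, when the invariant-measure map satisfies an integral Lipschitz condition with constant $\Lambda<1$. We show that $\Lambda$ need only be finite, provided that the map is an ordinary contraction, of ratio $\lambda<1$. For a general collection of test functions we obtain $\mathbb L^p$ and almost-sure rates with an explicit exponent, never smaller than theirs. If the kernels are regular in total variation or in a Kantorovich sense, the exponent is $\frac12\wedge(1-\lambda)$, whatever the value of $\Lambda$. In the latter setting this exponent is optimal, and for $\frac12<\lambda<\Lambda$ the worst-case error has the exact order $(\ln^2 n/n)^{1-\lambda}$.

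**Keywords:** self-interacting chain; contraction; $\mathbb L^p$-rate of convergence; a.s. convergence; nonlinear interpolation; concentration of measure

## 1. Introduction

Del Moral & Miclo (2004), referred to below as DM, studied chains which move at time $n$ according to a kernel $K_{S_n}$ indexed by their own occupation measure $S_n$ (see also Del Moral & Miclo 2006). If $\varpi(\mu)$ is the invariant probability of $K_\mu$, one expects $S_n$ to approach a fixed point $\Pi$ of $\varpi$. Besides mixing and regularity of the kernels, DM assume that the increments of $\varpi(\mu)[f]$ are dominated by an integral of those of $\mu[h]$, against a measure of mass at most $\Lambda<1$ on the test functions $h$. They deduce almost-sure (a.s.) convergence, and $\mathbb L^p$ errors at most $n^{-\min(1/2,1-\Lambda)+o(1)}$.

The number $\Lambda$ bounds the ordinary Lipschitz constant $\lambda$ of $\varpi$, but $\Lambda/\lambda$ can be arbitrarily large. Our purpose is to separate the roles of these constants. Under conditions on the kernels implied by those of DM, we assume only $\lambda<1$ and $\Lambda<\infty$, and prove the following.

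(i) For any collection of test functions in the sense of DM, $S_n[f]$ converges to $\Pi[f]$ a.s. and in every $\mathbb L^p$. The rate exponent is $\frac12$ if $\Lambda\le\frac12$. Otherwise it is at least the root $\rho$ of $\rho+\lambda(\Lambda/\lambda)^{2\rho}=1$, which is positive and exceeds $1-\Lambda$ whenever $\lambda<\Lambda$.

(ii) For the total variation norm, and more generally under a Kantorovich regularity condition on the kernels, the exponent is $\frac12\wedge(1-\lambda)$ for every finite $\Lambda$.

(iii) In the setting of (ii) this exponent is optimal. If $\frac12<\lambda<\Lambda$, our bound contains a factor $(\ln n)^{2(1-\lambda)}$, which is attained in the worst case.

Among later works, the closest seems to be Del Moral & Doucet (2010). It allows arbitrary finite integral constants, but for triangular systems, in which an iterate of $\varpi$ is constant. The general law of large numbers of Fort *et al.* (2011) has the convergence of the invariant probabilities among its assumptions, and the dynamical approach of Benaïm *et al.* (2002) uses compactness.

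Ordinary contraction is the usual hypothesis in stochastic approximation (Mou *et al.* 2022; Chen *et al.* 2025; Chandak 2026) and in self-interacting approximations of McKean–Vlasov equilibria (Du *et al.* 2023; Alfonsi *et al.* 2026). Those analyses need the averaged noise to be small in the metric of the contraction, so that a dimension or a complexity enters the bounds. This is unavailable here: $S_n$ stays at total variation distance 2 from any diffuse probability. Indeed we shall see that contraction alone does not imply convergence.

### (*a*) *The framework*

Let $(E,\mathcal E)$ be a measurable space, $\mathcal B(E)$ the space of bounded measurable functions and $\mathcal P(E)$ the set of probabilities, with the $\sigma$-field generated by the maps $\mu\mapsto\mu(A)$. Following DM, we fix a subset $\mathcal F$ of the unit ball of $\mathcal B(E)$ such that
$$\|\mu-\nu\|_{\mathcal F}:=\sup_{f\in\mathcal F}|\mu[f]-\nu[f]|$$
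is a complete metric on $\mathcal P(E)$. The whole unit ball gives the total variation norm $\|\cdot\|_{\rm tv}$.

For each $\mu\in\mathcal P(E)$ we are given a Markov kernel $K_\mu$ with an invariant probability $\varpi(\mu)$. We take $\varpi$ and the maps $(\mu,x)\mapsto K_\mu(x,A)$ to be measurable (DM only require measurability along empirical measures). The law of $X_1$ is arbitrary, and
$$\mathbb P[X_{n+1}\in A\mid X_1,\dots,X_n]=K_{S_n}(X_n,A),\qquad S_n=\frac1n\sum_{i=1}^n\delta_{X_i}.$$
Since $S_{k+1}=(kS_k+\delta_{X_{k+1}})/(k+1)$, the pair $(X_k,S_k)$ is an inhomogeneous Markov chain. We write $\mathbb P_{m,x,\mu}$ for its law when it starts at time $m$ from an arbitrary $(x,\mu)\in E\times\mathcal P(E)$.

The size of a random signed measure $Z$ will be measured by
$$N_p(Z):=\sup_{f\in\mathcal F}\mathbb E[|Z[f]|^p]^{1/p}.$$
Throughout, $p\ge2$. The letter $C$ denotes a number depending only on the constants in the hypotheses in force. In particular, it does not depend on $p$, $E$, the times involved or the initial condition.

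### (*b*) *Plan of the paper*

In § 2 we compare the chain with a deterministic flow over dyadic blocks of time. The errors made on the blocks are then propagated in two ways: by interpolation in § 3, which gives the moment bounds of (i), and by concentration in § 4, which gives (ii). Almost-sure rates follow in § 5. Section 6 proves (iii) and shows that the integral condition cannot simply be dropped. The appendix derives our hypotheses from those of DM, which we quote as DM-2.1, DM-3.1, and so on.

## 2. Comparison with a deterministic flow

The next three conditions are assumed in §§ 2–5. The first concerns the kernels.

**Hypothesis 2.1.** *There are $C_0>0$ and $0<a<1$ such that, for all $f\in\mathcal F$, $\mu,\nu\in\mathcal P(E)$ and $i\ge0$,*
$$\|K_\mu^i[f]-\varpi(\mu)[f]\|_\infty\le C_0a^i,\qquad \|K_\mu^i[f]-K_\nu^i[f]\|_\infty\le C_0\|\mu-\nu\|_{\rm tv}.$$

The second is DM-4.1 without the restriction $\Lambda<1$.

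**Hypothesis 2.2.** *There is $0<\Lambda<\infty$ such that, for each $(f,\mu)\in\mathcal F\times\mathcal P(E)$, some non-negative measure $\gamma_{f,\mu}$ on $\mathcal F$, of mass at most $\Lambda$, satisfies*
$$\forall\nu\in\mathcal P(E),\qquad|\varpi(\nu)[f]-\varpi(\mu)[f]|\le\int|\nu[h]-\mu[h]|\,\gamma_{f,\mu}({\rm d}h).$$

Like DM, we apply Fubini's theorem to such integrals. It is therefore understood that $\gamma_{f,\mu}$ lives on a subset of $\mathcal F$ with a $\sigma$-field making $(h,x)\mapsto h(x)$ measurable. Minkowski's inequality then gives, for a random probability $Z$ and a *deterministic* $\mu$,
$$N_p(\varpi(Z)-\varpi(\mu))\le\Lambda N_p(Z-\mu).\tag{2.1}$$
This is the only use we make of hypothesis 2.2.

**Hypothesis 2.3.** *There is $0<\lambda<1$ such that $\|\varpi(\mu)-\varpi(\nu)\|_{\mathcal F}\le\lambda\|\mu-\nu\|_{\mathcal F}$ for all $\mu,\nu\in\mathcal P(E)$.*

Hypothesis 2.2 makes $\varpi$ a $\Lambda$-Lipschitz map, so we may and do assume $\lambda\le\Lambda$. By completeness, $\varpi$ has a unique fixed point $\Pi$. It is also the unique solution of $\Pi K_\Pi=\Pi$, because hypothesis 2.1 leaves each $K_\mu$ only one invariant probability. We wish to bound
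$$e_p(n):=N_p(S_n-\Pi).$$

Define maps $\Phi_{m,k}$ of $\mathcal P(E)$ into itself, for $1\le m\le k$, by
$$\Phi_{m,m}(\mu)=\mu,\qquad\Phi_{m,k+1}(\mu)=\frac{k\Phi_{m,k}(\mu)+\varpi(\Phi_{m,k}(\mu))}{k+1}.$$
They fix $\Pi$ and satisfy $\Phi_{l,n}\circ\Phi_{m,l}=\Phi_{m,n}$. Setting $\pi_{m,n}(s):=\prod_{k=m}^{n-1}\frac{k+s}{k+1}$, we have
$$\|\Phi_{m,n}(\mu)-\Phi_{m,n}(\nu)\|_{\mathcal F}\le\pi_{m,n}(\lambda)\|\mu-\nu\|_{\mathcal F}.\tag{2.2}$$
For $0\le s\le1$, the factor $(k+s)/(k+1)$ lies between $(k/(k+1))^{1-s}$ and ${\rm e}^{-(1-s)/(k+1)}$, whence
$$(m/n)^{1-s}\le\pi_{m,n}(s)\le2(m/n)^{1-s}.\tag{2.3}$$

As long as time at most doubles, the chain follows this flow, however large $\Lambda$ is.

**Proposition 2.4.** *For $m\le l\le2m$, we have under $\mathbb P_{m,x,\mu}$*
$$N_p(S_l-\Phi_{m,l}(\mu))\le C\sqrt{p/m}.$$

### (*a*) *A resolvent estimate*

The proof rests on a version of the classical Poisson equation decomposition (Benveniste *et al.* 1990; DM, § 3).

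**Lemma 2.5.** *Let $f\in\mathcal F$. Under $\mathbb P_{m,x,\mu}$ there are martingale differences $\xi_k$, bounded by $C$, such that for $l\ge m$*
$$\sum_{k=m}^{l-1}\big(f(X_{k+1})-\varpi(S_k)[f]\big)=\sum_{k=m}^{l-1}\xi_{k+1}+R_l,\qquad|R_l|\le Cl^{1/3}.$$

*Proof.* Put $G_\nu=\sum_{i\ge0}(K_\nu^i[f]-\varpi(\nu)[f])$ and $H_\nu=K_\nu[G_\nu]$, which is the same series taken over $i\ge1$. Both functions are bounded by $C$, and $G_\nu-H_\nu=f-\varpi(\nu)[f]$.

Letting $i\to\infty$ in hypothesis 2.1 gives $|\varpi(\nu)[f]-\varpi(\nu')[f]|\le C_0\|\nu-\nu'\|_{\rm tv}$. The $i$th term of $H_\nu-H_{\nu'}$ is thus bounded by
$$2C_0\min(a^i,\|\nu-\nu'\|_{\rm tv})\le2C_0a^{i/3}\|\nu-\nu'\|_{\rm tv}^{2/3}.$$
As $\|S_{k+1}-S_k\|_{\rm tv}\le2/(k+1)$, we get $\|H_{S_{k+1}}-H_{S_k}\|_\infty\le Ck^{-2/3}$. The identity holds with $\xi_{k+1}=G_{S_k}(X_{k+1})-H_{S_k}(X_k)$ and
$$R_l=H_{S_m}(X_m)-H_{S_l}(X_l)+\sum_{k=m}^{l-1}(H_{S_{k+1}}-H_{S_k})(X_{k+1}),$$
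and the bounds follow. ∎

We shall use the following standard consequence of the Azuma–Hoeffding and Doob inequalities. If $\xi_1,\dots,\xi_j$ are martingale differences bounded by $c$, then
$$\Big\|\max_{i\le j}|\xi_1+\dots+\xi_i|\Big\|_p\le Cc\sqrt{pj}.\tag{2.4}$$

*Proof of proposition 2.4.* Write $y_k=\Phi_{m,k}(\mu)$ and $u_k=N_p(S_k-y_k)$. We have
$$l(S_l-y_l)=\sum_{k=m}^{l-1}(\delta_{X_{k+1}}-\varpi(S_k))+\sum_{k=m}^{l-1}(\varpi(S_k)-\varpi(y_k)).$$
The $y_k$ are deterministic, so lemma 2.5, (2.4) and (2.1) give, for $m\le l\le2m$,
$$u_l\le C\sqrt{p/m}+\frac\Lambda m\sum_{k=m}^{l-1}u_k.$$
By induction, $u_l\le C(1+\Lambda/m)^{l-m}\sqrt{p/m}\le C{\rm e}^\Lambda\sqrt{p/m}$. ∎

### (*b*) *Splitting the error*

For $m\le l\le n$, let $\Delta_p(m,l,n)$ be the supremum over $(x,\mu)$ of
$$N_p\big(\Phi_{l,n}(S_l)-\Phi_{m,n}(\mu)\big),\quad\text{computed under }\mathbb P_{m,x,\mu}.$$
Given $n\ge2$, define the integer $r_*$ by $2^{r_*}<n\le2^{r_*+1}$, and set $m_r=2^r\wedge n$. Then
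$$S_n-\Pi=\Phi_{1,n}(S_1)-\Pi+\sum_{r=0}^{r_*}\big(\Phi_{m_{r+1},n}(S_{m_{r+1}})-\Phi_{m_r,n}(S_{m_r})\big).$$
We apply (2.2) and (2.3) to the first difference, and the Markov property at time $m_r$ to the $r$th summand. This yields
$$e_p(n)\le4n^{-(1-\lambda)}+\sum_{r=0}^{r_*}\Delta_p(m_r,m_{r+1},n).\tag{2.5}$$

## 3. An interpolation method

In this section nothing further is assumed about $\mathcal F$ or the kernels.

**Theorem 3.1.** *Under hypotheses 2.1–2.3, for all $p\ge2$ and $n\ge2$,*
$$\begin{aligned}\Lambda<\tfrac12&\ \Rightarrow\ e_p(n)\le C\sqrt{p/n},\\ \Lambda=\tfrac12&\ \Rightarrow\ e_p(n)\le C\sqrt{p\ln(n)/n},\\ \Lambda>\tfrac12&\ \Rightarrow\ e_p(n)\le C(p/n)^\rho,\end{aligned}$$
*where $\rho$ is the unique solution in $(0,\frac12)$ of*
$$\rho+\lambda(\Lambda/\lambda)^{2\rho}=1.\tag{3.1}$$

The left-hand side of (3.1) increases strictly from $\lambda$ to $\frac12+\Lambda$ on $[0,\frac12]$, so $\rho$ is well defined. Moreover $1-\Lambda\le\rho\le1-\lambda$, with strict inequalities unless $\lambda=\Lambda$. Thus the theorem covers $\Lambda\ge1$, and it also improves the exponent of DM within their own range. For $\lambda=0.1$ and $\Lambda=0.9$, their exponent is $0.1$, whereas $\rho>0.4$.

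### (*a*) *Propagation of an error*

An application of $\varpi$ multiplies an error by at most $\lambda$ in $\|\cdot\|_{\mathcal F}$ and by at most $\Lambda$ in $N_p$. We split the error according to the number of applications it undergoes, and use the better bound on each piece. The idea is borrowed from real interpolation of nonlinear maps (Tartar 1972). Here the splitting must stay in $\mathcal P(E)$, and (2.1) may only be used around deterministic points.

On an auxiliary space, with expectation $\mathbf E$, let $(\zeta_k)_{k\ge1}$ be independent Bernoulli variables with parameters $1/(k+1)$. Put $J_{l,n}=\sum_{k=l}^{n-1}\zeta_k$, so that $\mathbf E[s^{J_{l,n}}]=\pi_{l,n}(s)$.

**Lemma 3.2.** *Let $\nu\in\mathcal P(E)$ and let $Z$ be a random probability with $N_p(Z-\nu)\le\epsilon$. Then, for $l\le n$,*
$$N_p(\Phi_{l,n}(Z)-\Phi_{l,n}(\nu))\le\mathbf E\big[\min(2\lambda^{J_{l,n}},\epsilon\Lambda^{J_{l,n}})\big].$$

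*Proof.* Write $Z_k=\Phi_{l,k}(Z)$ and $y_k=\Phi_{l,k}(\nu)$. Define random probabilities $Y_k^j$, for $k\ge l$, by $Y^0_k=y_k$ and, for $j\ge1$,
$$Y_l^j=Z,\qquad Y_{k+1}^j=\frac{kY_k^j+\varpi(Y_k^{j-1})}{k+1}.$$
We claim that
$$\begin{aligned}N_p(Y_k^j-y_k)&\le u_k^j:=\epsilon\,\mathbf E[\Lambda^{J_{l,k}};\,J_{l,k}<j],\\ \|Z_k-Y_k^j\|_{\mathcal F}&\le v_k^j:=2\,\mathbf E[\lambda^{J_{l,k}};\,J_{l,k}\ge j],\end{aligned}$$
the second inequality holding for every realization.

For $j=0$ the claim follows from (2.2), and for $k=l$, $j\ge1$ it is immediate. For $j\ge1$, conditioning on $\zeta_k$ gives
$$u_{k+1}^j=\frac{ku_k^j+\Lambda u_k^{j-1}}{k+1},\qquad v_{k+1}^j=\frac{kv_k^j+\lambda v_k^{j-1}}{k+1}.$$
The two left-hand sides of the claim satisfy the same recursions with $\le$ in place of $=$. For the first, use (2.1) at the point $y_k$; for the second, use hypothesis 2.3. The claim follows by induction on $k$.

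Hence $N_p(Z_n-y_n)\le u_n^j+v_n^j$ for every $j$. Choose the least $j\in\{0,\dots,n-l\}$ such that $\epsilon\Lambda^j\ge2\lambda^j$, or $j=n-l+1$ if there is none. Since $\Lambda\ge\lambda$, the sum $u_n^j+v_n^j$ is then the stated expectation. ∎

### (*b*) *Proof of theorem 3.1 for $\Lambda\ne\frac12$*

Put $\epsilon_r=\sqrt{p/2^r}$ and $J_r=J_{m_{r+1},n}$. Proposition 2.4 and lemma 3.2 give
$$\Delta_p(m_r,m_{r+1},n)\le C\,\mathbf E[\min(\lambda^{J_r},\epsilon_r\Lambda^{J_r})].\tag{3.2}$$

If $\Lambda<\frac12$, we keep the second term of the minimum. By (2.3), the result is at most $C\sqrt{p/n}\,(2^r/n)^{1/2-\Lambda}$. These bounds sum to at most $C\sqrt{p/n}$, which also dominates the first term of (2.5).

If $\Lambda>\frac12$, set
$$\kappa=\lambda(\Lambda/\lambda)^{2\rho}=1-\rho,\qquad z_r=\epsilon_r(\Lambda/\lambda)^{J_r},\qquad\varphi(z)=\min(z^{-2\rho},z^{1-2\rho}).$$
The minimum in (3.2) equals $\epsilon_r^{2\rho}\kappa^{J_r}\varphi(z_r)$. Let $\mathbf E'$ refer to the law under which the $\zeta_k$ are independent with parameters $\kappa/(k+\kappa)$. Then
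$$\epsilon_r^{2\rho}\,\mathbf E[\kappa^{J_r}\varphi(z_r)]=\epsilon_r^{2\rho}\,\pi_{m_{r+1},n}(\kappa)\,\mathbf E'[\varphi(z_r)]\le4(p/n)^\rho\,\mathbf E'[\varphi(z_r)].$$

The tilted law does not depend on $r$, so we can sum inside the expectation. Since $J_{r+1}\le J_r$, we have $z_{r+1}\le z_r/\sqrt2$. Treating separately the indices with $z_r\ge1$ and those with $z_r<1$, we find
$$\sum_{r=0}^{r_*}\varphi(z_r)\le\frac1{1-2^{-\rho}}+\frac1{1-2^{\rho-1/2}}.$$
The sum in (2.5) is therefore at most $C(p/n)^\rho$. So is the first term, because $\rho\le1-\lambda$.

### (*c*) *The case $\Lambda=\frac12$*

We use the following inequality (Rio 2009): if $U,\xi\in\mathbb L^p$, $p\ge2$, and $\mathbb E[\xi\mid U]=0$, then
$$\|U+\xi\|_p^2\le\|U\|_p^2+(p-1)\|\xi\|_p^2.$$
With the martingale differences of lemma 2.5 for $m=1$, set
$$U_n(f)=f(X_1)-\Pi[f]+\sum_{k=1}^{n-1}\big(\varpi(S_k)[f]-\Pi[f]+\xi_{k+1}\big),\qquad u_n=\sup_{f\in\mathcal F}\|U_n(f)\|_p.$$
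That lemma gives $ne_p(n)\le u_n+Cn^{1/3}$. Using (2.1) at $\Pi$, we obtain
$$u_{n+1}^2\le\Big(\big(1+\tfrac1{2n}\big)u_n+Cn^{-2/3}\Big)^2+Cp.$$

The product $\prod_{k<n}(1+\frac1{2k})=n\pi_{1,n}(\frac12)$ lies between $\sqrt n$ and $2\sqrt n$. If $v_n$ is $u_n$ divided by this product, then $v_{n+1}^2\le(v_n+Cn^{-7/6})^2+Cp/n$. By induction,
$$v_n\le2+C\sum_{k<n}k^{-7/6}+\Big(Cp\sum_{k<n}\frac1k\Big)^{1/2}.$$
Thus $u_n\le C\sqrt{pn\ln n}$ for $n\ge2$, and theorem 3.1 is proved. ∎

## 4. A concentration method

The exponent $\rho$ tends to zero as $\Lambda$ grows. We now show that this loss disappears when the kernels are regular for a transport distance.

**Hypothesis 4.1.** *There is a pseudo-metric $d\le2$ on $E$ such that*
$$\mathcal F\subset\mathcal G:=\{g\in\mathcal B(E):|g(x)-g(y)|\le d(x,y)\text{ for all }x,y\},$$
*and there are $L\ge0$, $0<b<1$ and an integer $n_0\ge1$ such that, for all $x,y,\mu,\nu$,*
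$$\|\delta_xK_\mu-\delta_xK_\nu\|_{\mathcal G}\le L\|\mu-\nu\|_{\mathcal G},\qquad\|\delta_xK_\mu^{n_0}-\delta_yK_\mu^{n_0}\|_{\mathcal G}\le b\,d(x,y).$$
*Moreover, either $n_0=1$ or $d$ is the discrete metric $d(x,y)=2\cdot\mathbb 1_{x\ne y}$.*

No smallness is required of $L$. For the discrete metric, $\|\mu-\nu\|_{\mathcal G}=\|\mu-\nu\|_{\rm tv}$. Consequently, *when $\mathcal F$ is the whole unit ball, hypothesis 4.1 follows from hypothesis 2.1*: take $L=C_0$ and $n_0$ so large that $b=C_0a^{n_0}<1$.

**Theorem 4.2.** *Under hypotheses 2.1–2.3 and 4.1, whatever the finite value of $\Lambda$, for all $p\ge2$ and $n\ge2$,*
$$\begin{aligned}\lambda<\tfrac12&\ \Rightarrow\ e_p(n)\le C\sqrt{p/n},\\ \lambda=\tfrac12&\ \Rightarrow\ e_p(n)\le C\ln(n)\sqrt{(p+\ln^2n)/n},\\ \lambda>\tfrac12&\ \Rightarrow\ e_p(n)\le C\big((p+\ln^2n)/n\big)^{1-\lambda}.\end{aligned}$$

The proof has two steps. We first bound the fluctuations created by one block without using hypothesis 2.2. That hypothesis then converts fluctuations into a bias, which is deterministic and so is propagated with the constant $\lambda$. In this way the factor $\Lambda$ is not compounded after the end of the block.

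### (*a*) *Fluctuations over one block*

The next lemma adapts the martingale proof of concentration for contracting chains (see Marton 1996; Djellout *et al.* 2004). Restricting it to one block is what allows $L$ to be large.

**Lemma 4.3.** *Let $m\le l\le2m$, and let $\Psi:\mathcal P(E)\to\mathbb R$ be measurable and 1-Lipschitz for $\|\cdot\|_{\mathcal G}$. Under hypothesis 4.1 and $\mathbb P_{m,x,\mu}$,*
$$\|\Psi(S_l)-\mathbb E[\Psi(S_l)]\|_p\le C\sqrt{p/m}.$$

*Proof.* For $m\le k\le l$, put $V_k(y,\nu)=\mathbb E_{k,y,\nu}[\Psi(S_l)]$. For $k<l$,
$$V_k(\cdot,\nu)=K_\nu[g_{k,\nu}],\qquad g_{k,\nu}(z):=V_{k+1}\Big(z,\frac{k\nu+\delta_z}{k+1}\Big).$$
Let $A_k$ be the supremum, over $y\in E$ and $k\le i\le l$, of the Lipschitz constants of $V_i(y,\cdot)$ for $\|\cdot\|_{\mathcal G}$. Let $B_k$ be the supremum over $\nu$ of the Lipschitz constants of $V_k(\cdot,\nu)$ for $d$. Thus $A_k$ is non-increasing in $k$, $A_l\le1$ and $B_l=0$.

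The function $g_{k,\nu}$ has Lipschitz constant at most $B_{k+1}+A_{k+1}/m$, and $\|g_{k,\nu}-g_{k,\nu'}\|_\infty\le A_{k+1}\|\nu-\nu'\|_{\mathcal G}$. Hence
$$A_k\le A_{k+1}+L(B_{k+1}+A_{k+1}/m).\tag{4.1}$$

We next check that
$$B_k\le CA_k/m.\tag{4.2}$$
If $n_0=1$, this follows by iterating $B_k\le b(B_{k+1}+A_{k+1}/m)$. If $d$ is discrete, put $w_{i,\nu}=g_{i,\nu}-V_{i+1}(\cdot,\nu)$. Then $\|w_{i,\nu}\|_\infty\le2A_{i+1}/m$ and
$$V_k(\cdot,\nu)=\Psi(\nu)+\sum_{i=k}^{l-1}K_\nu^{i-k+1}[w_{i,\nu}].$$
The operator $K_\nu^j$ multiplies oscillations by at most $b^{\lfloor j/n_0\rfloor}$, so (4.2) holds again.

Together, (4.1) and (4.2) give $A_k\le(1+C/m)A_{k+1}$. Since $l-m\le m$, we get $A_k\le C$ and $B_k\le C/m$. As $d\le2$, each $g_{k,\nu}$ has oscillation at most $C/m$. The martingale $(V_k(X_k,S_k))_{m\le k\le l}$ goes from $\mathbb E[\Psi(S_l)]$ to $\Psi(S_l)$. Its increments $g_{k,S_k}(X_{k+1})-K_{S_k}[g_{k,S_k}](X_k)$ are bounded by $C/m$, so (2.4) concludes the proof. ∎

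### (*b*) *The bias*

**Lemma 4.4.** *Under the hypotheses of theorem 4.2, for $m\le l\le2m$ and $l\le n$,*
$$\Delta_p(m,l,n)\le C\Big(\frac mn\Big)^{1-\lambda}\min\Big(1,\frac{\sqrt p+\ln(n/m)}{\sqrt m}\Big).$$

*Proof.* The bound with 1 in place of the minimum follows from (2.2) and (2.3). For the other one, work under $\mathbb P_{m,x,\mu}$ and write, for $k\ge l$,
$$Z_k=\Phi_{l,k}(S_l),\qquad\bar Z_k=\mathbb E[Z_k]\in\mathcal P(E),\qquad\pi_k=\pi_{l,k}(\lambda).$$
For $f\in\mathcal F$, the function $\Phi_{l,k}(\cdot)[f]/\pi_k$ is 1-Lipschitz for $\|\cdot\|_{\mathcal F}$, and hence for $\|\cdot\|_{\mathcal G}$. Lemma 4.3 gives
$$N_p(Z_k-\bar Z_k)\le C\pi_k\sqrt{p/m}.\tag{4.3}$$
We apply (2.1), with $p=2$, at the deterministic point $\bar Z_k$:
$$\|\mathbb E[\varpi(Z_k)]-\varpi(\bar Z_k)\|_{\mathcal F}\le\Lambda N_2(Z_k-\bar Z_k)\le C\pi_k/\sqrt m.$$

Now $\bar Z_{k+1}=(k\bar Z_k+\mathbb E[\varpi(Z_k)])/(k+1)$. By hypothesis 2.3, the bias $\beta_k=\|\bar Z_k-\Phi_{m,k}(\mu)\|_{\mathcal F}$ therefore satisfies
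$$\beta_{k+1}\le\frac{k+\lambda}{k+1}\beta_k+\frac{C\pi_k}{(k+1)\sqrt m},\qquad\text{that is,}\qquad\frac{\beta_{k+1}}{\pi_{k+1}}\le\frac{\beta_k}{\pi_k}+\frac C{(k+\lambda)\sqrt m}.$$
Proposition 2.4 gives $\beta_l\le C/\sqrt m$, so $\beta_n\le C\pi_n(1+\ln(n/m))/\sqrt m$. It remains to add (4.3) for $k=n$ and to use (2.3). ∎

*Proof of theorem 4.2.* We insert lemma 4.4 in (2.5). In each case, the first term of (2.5) is dominated by the announced bound. Put $q=p+\ln^2n$.

If $\lambda<\frac12$, the $r$th summand is at most $C\sqrt{p/n}\;t_r^{1/2-\lambda}(1+\ln(1/t_r))$, where $t_r=2^r/n<1$. The sum over this geometric sequence is at most $C\sqrt{p/n}$.

If $\lambda=\frac12$, there are at most $C\ln n$ summands, each bounded by $C\sqrt{q/n}$.

If $\lambda>\frac12$, the sum is at most
$$\frac C{n^{1-\lambda}}\Big(\sum_{2^r\le q}2^{r(1-\lambda)}+\sqrt q\sum_{2^r>q}2^{r(1/2-\lambda)}\Big)\le C(q/n)^{1-\lambda}.\qquad∎$$

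## 5. Almost-sure rates

Since the dependence on $p$ is explicit, the moment bounds give deviation inequalities. Let $C\theta(p,n)$ be any bound of theorem 3.1 or theorem 4.2 whose assumptions are met.

**Theorem 5.1.** *For $f\in\mathcal F$, $p\ge2$ and $n\ge2$,*
$$\mathbb P\Big[\max_{n\le k\le2n}|S_k[f]-\Pi[f]|>C\theta(p,n)\Big]\le{\rm e}^{-p},$$
*and, $\mathbb P$-a.s.,*
$$\limsup_{n\to\infty}\frac{|S_n[f]-\Pi[f]|}{\theta(\ln\ln n,n)}\le C.$$
*In particular, hypotheses 2.1–2.3 imply that $S_n[f]\to\Pi[f]$ a.s.*

*Proof.* All six functions $\theta$ increase with $p$ and satisfy $\theta(4p,n)\le2\theta(p,n)$ and $\min(1,\sqrt{p/n})\le C\theta(p,n)$. Moreover, $\theta(p,k)/\theta(p,n)$ stays between $1/C$ and $C$ for $n\le k\le2n$. For such $k$,
$$k(S_k-\Pi)=n(S_n-\Pi)+\sum_{i=n}^{k-1}(\delta_{X_{i+1}}-\varpi(S_i))+\sum_{i=n}^{k-1}(\varpi(S_i)-\varpi(\Pi)).$$
By lemma 2.5, (2.4) and (2.1), the maximum in the statement has $\mathbb L^p$ norm at most
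$$e_p(n)+C\sqrt{p/n}+\Lambda\max_{n\le i<2n}e_p(i).$$
This norm is also at most 2, so it is at most $C\theta(p,n)$. Markov's inequality gives the first assertion. The second follows from the Borel–Cantelli lemma, with $n=2^j$ and $p=2\ln j$. ∎

For instance, under the hypotheses of theorem 4.2 with $\lambda<\frac12$, the error is sub-Gaussian and is a.s. $O(\sqrt{\ln\ln n/n})$, as for independent samples.

## 6. Two examples

In both examples, $\mathcal F$ is the whole unit ball and $K_\mu(x,\cdot)=\varpi(\mu)$. Hypothesis 2.3 then implies hypotheses 2.1 and 4.1, with $C_0=2$, $a=b=\frac12$ and $L=n_0=1$.

### (*a*) *Optimality of the rates*

Independent sampling shows that the order $n^{-1/2}$ cannot be improved. The affine model $\varpi(\mu)=\lambda\mu+(1-\lambda)\Pi$ used by DM has $\Lambda=\lambda$ and $\mathbb E[S_n]-\Pi=\pi_{1,n}(\lambda)(\mathbb E[S_1]-\Pi)$, which is in general of order $n^{-(1-\lambda)}$. The exponent in theorem 4.2 is thus optimal for every $\lambda$.

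When $\Lambda=\lambda>\frac12$, theorem 3.1 shows that no logarithm is needed. We now prove that it appears as soon as $\Lambda>\lambda$.

**Proposition 6.1.** *Let $0<\lambda<1$ and $\Lambda>\lambda$. There is $c>0$ with the following property. For every large $n$, there are a model on a finite space satisfying hypotheses 2.1–2.3 and 4.1, with these values of $\lambda,\Lambda$ and the other constants as above, an initial point and a function $f\in\mathcal F$ such that*
$$\mathbb E[S_n[f]]-\Pi[f]\ge c\,(\ln^2n/n)^{1-\lambda}.$$

The model depends on $n$, while the constant in theorem 4.2 is uniform over such models. So, for fixed $p$ and $\frac12<\lambda<\Lambda$, the worst value of $e_p(n)$ has the exact order $(\ln^2n/n)^{1-\lambda}$.

*Proof.* Let $M\ge6$ be even, $0<\eta\le1$ and $E=\{0,\dots,M\}\times\{+,-\}$. Write
$$z_i(\mu)=\mu(i,+)-\mu(i,-),\qquad w(\mu)=\sum_{i=1}^M|z_i(\mu)|.$$
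Let $T(\mu)$ be the probability carried by the two points $(0,\pm)$ and given by
$$T(\mu)(0,+)=\mu(0,+)+\sum_{i=1}^M\max_\pm\mu(i,\pm),\qquad T(\mu)(0,-)=\mu(0,-)+\sum_{i=1}^M\min_\pm\mu(i,\pm).$$
With $\sigma$ the uniform law on the other $2M$ points and $\lambda'=\lambda(1-\eta)$, we take
$$\varpi(\mu)=\lambda'\mu+\lambda\eta\,T(\mu)+(1-\lambda)\sigma.$$

*The hypotheses.* Sorting a pair of numbers is 1-Lipschitz for the $\ell^1$ norm. So $T$ is 1-Lipschitz in total variation, and hypothesis 2.3 holds.

Writing maxima and minima in terms of sums and absolute differences, we see that, for $f\in\mathcal F$,
$$\varpi(\mu)[f]=\lambda\mu[g]+\lambda\eta\,\frac{f(0,+)-f(0,-)}2\,w(\mu)+(1-\lambda)\sigma[f],$$
where $g\in\mathcal F$ does not depend on $\mu$. For $\varepsilon\in\{-1,1\}^M$, let $h_\varepsilon(i,\pm)=\pm\varepsilon_i$ for $i\ge1$, and $h_\varepsilon(0,\pm)=0$. By Khintchine's inequality, the $\mathbb L^2$ norm of a Rademacher sum is at most $\sqrt3$ times its $\mathbb L^1$ norm. Therefore
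$$|w(\nu)-w(\mu)|\le\Big(M\sum_{i=1}^Mz_i(\nu-\mu)^2\Big)^{1/2}\le\sqrt{3M}\;2^{-M}\sum_\varepsilon|(\nu-\mu)[h_\varepsilon]|.$$
Hypothesis 2.2 thus holds with mass $\lambda(1+\eta\sqrt{3M})$. This is at most $\Lambda$ for the choice
$$M=2\lceil\ln^2n\rceil,\qquad\eta=c_0/\sqrt M,\qquad c_0=\min\big(1,(\Lambda/\lambda-1)/\sqrt3\big).$$

*The mean evolution.* We have $z_i(\varpi(\mu))=\lambda'z_i(\mu)$ for $i\ge1$, and $z_0(\varpi(\mu))=\lambda z_0(\mu)+\lambda\eta w(\mu)$. Hence all the $z_i(\Pi)$ vanish. Take $f=\mathbb 1_{(0,+)}-\mathbb 1_{(0,-)}$, so that $\mu[f]=z_0(\mu)$ and $\Pi[f]=0$, and start from $X_1=(0,+)$.

Put $s_k=\mathbb E[S_k[f]]$ and $w_k=\mathbb E[w(S_k)]$. Conditioning on the past, with Jensen's inequality for the second relation, we get
$$s_{k+1}=\frac{(k+\lambda)s_k+(\lambda-\lambda')w_k}{k+1},\qquad w_{k+1}\ge\frac{k+\lambda'}{k+1}w_k.$$
In particular $s_M\ge0$, and $w_k\ge w_M\pi_{M,k}(\lambda')$ for $k\ge M$. An induction starting at time $M$ gives
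$$s_n\ge w_M\big(\pi_{M,n}(\lambda)-\pi_{M,n}(\lambda')\big).$$
Furthermore,
$$\frac{\pi_{M,n}(\lambda')}{\pi_{M,n}(\lambda)}=\prod_{k=M}^{n-1}\Big(1-\frac{\lambda\eta}{k+\lambda}\Big)\le\exp\Big(-\lambda\eta\ln\frac{n+1}{M+1}\Big),$$
and the right-hand side tends to $\exp(-\lambda c_0/\sqrt2)<1$. By (2.3), there is $c'>0$ such that $s_n\ge c'w_M(M/n)^{1-\lambda}$ for large $n$.

*A lower bound on $w_M$.* Fix $i\ge1$. As long as the pair $\{(i,+),(i,-)\}$ is unvisited, the next step enters it with probability $(1-\lambda)/M$. If it has been visited exactly once by a time $k\ge M/2$, this probability is at most $1/k+1/M\le3/M$. Summing over the times in $(M/2,M]$ at which the visit may occur, the probability of exactly one visit up to time $M$ is at least
$$\frac M2\cdot\frac{1-\lambda}M\Big(1-\frac3M\Big)^M\ge\frac{1-\lambda}{128}.$$
On this event $|z_i(S_M)|=1/M$. Hence $w_M\ge(1-\lambda)/128$, which completes the proof. ∎

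The same family shows that $\Lambda/\lambda$ can be arbitrarily large. Let $Z(i,\pm)=(1\pm\varepsilon_i)/(2M)$ for $i\ge1$, with independent uniform signs. Then $N_2(Z-\sigma)\le M^{-1/2}$, while $\varpi(Z)[f]-\varpi(\sigma)[f]=\lambda\eta$. By (2.1), every admissible $\Lambda$ is at least $\lambda\eta\sqrt M$. For $\eta=1$ and $M\ge\lambda^{-2}$, hypothesis DM-4.1 therefore fails, however small $\lambda$ is.

**Remark 6.2.** Two questions of optimality remain open. For $\lambda=\frac12<\Lambda$, our results only place the power of the logarithm in theorem 4.2 between 1 and 2. Also, we do not know whether the exponent $\rho$ of theorem 3.1 is optimal when $\Lambda>\lambda\vee\frac12$ and hypothesis 4.1 is not assumed.

### (*b*) *Contraction alone is not enough*

Let $E=[0,1]\cup\{2\}$ and let $\ell$ be the Lebesgue measure on $[0,1]$. Let $A(\mu)$ be the total mass of the atoms of $\mu$ in $[0,1]$, which is a measurable function of $\mu$ (Dubins & Freedman 1964). For $0<\lambda<1$, set
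$$\varpi(\mu)=\lambda A(\mu)\delta_2+(1-\lambda A(\mu))\ell.$$
If $D$ is the countable set of atoms of $\mu+\nu$ in $[0,1]$, then $|A(\mu)-A(\nu)|=|\mu(D)-\nu(D)|\le\frac12\|\mu-\nu\|_{\rm tv}$. So hypotheses 2.1, 2.3 and 4.1 hold, and $\Pi=\ell$.

However, $A(S_n)=1-S_n(\{2\})$, so that $u_n=\mathbb E[S_n(\{2\})]$ satisfies
$$u_{n+1}-\frac\lambda{1+\lambda}=\frac{n-\lambda}{n+1}\Big(u_n-\frac\lambda{1+\lambda}\Big).$$
Thus $u_n\to\lambda/(1+\lambda)$, whereas $\Pi(\{2\})=0$. Hypothesis 2.2 cannot be omitted from our theorems, for any value of $\lambda$.

## Appendix A. Relations with the earlier hypotheses

Hypothesis DM-4.1 is hypothesis 2.2 with $\Lambda<1$, and it implies hypothesis 2.3 for some $\lambda\le\Lambda$. Let us derive hypothesis 2.1 from DM-3.1 and DM-3.2.

Hypothesis DM-3.1 states that, on signed measures $\tau$ of zero mass with the norm $\|\cdot\|_{\mathcal F}$, the operators $K_\mu$ have norm at most $L_0$, and some fixed power of them is a strict contraction, uniformly in $\mu$. Hence, for some $0<a<1$,
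$$\|\tau K_\mu^i\|_{\mathcal F}\le Ca^i\|\tau\|_{\mathcal F}.\tag{A 1}$$
Taking $\tau=\delta_x-\varpi(\mu)$ gives the first bound of hypothesis 2.1.

Hypothesis DM-3.2 states that
$$\|\tau(K_\mu-K_\nu)\|_{\mathcal F}\le L_1\|\tau\|_{\mathcal F}\|\mu-\nu\|_{\rm tv},\qquad\|\varpi(\mu)-\varpi(\nu)\|_{\mathcal F}\le L_2\|\mu-\nu\|_{\rm tv}.$$
For any probability $\sigma$, we have
$$\sigma(K_\mu-K_\nu)=(\sigma-\varpi(\mu))(K_\mu-K_\nu)+(\varpi(\mu)-\varpi(\nu))({\rm Id}-K_\nu),$$
and therefore
$$\|\sigma(K_\mu-K_\nu)\|_{\mathcal F}\le C\|\mu-\nu\|_{\rm tv}.\tag{A 2}$$
The second bound of hypothesis 2.1 follows by applying (A 1) and (A 2) to each term of
$$\delta_x(K_\mu^i-K_\nu^i)=\sum_{j=0}^{i-1}\delta_xK_\mu^j(K_\mu-K_\nu)K_\nu^{i-1-j}.$$
Under our measurability conventions, theorems 3.1 and 5.1 thus contain proposition 4.2 and theorem 4.3 of DM.

Their other condition, DM-2.1, involves a mixing constant $\lambda_1$ and an interaction constant $\lambda_2<1-\lambda_1$. Taking suprema over $\mathcal F$ in its two inequalities gives (A 1) and (A 2) directly. Under the additional measurability assumption of their appendix B, the measures constructed there give hypothesis 2.2 with mass at most $\lambda_2/(1-\lambda_1)$. In that case theorem 3.1, with $p=2$, also recovers the three rates of their theorem 2.2.
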